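\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of linear convergence for the extended speed restart of an inertial dynamics with Hessian-driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Maul\'en, Guo and Peypouquet: for strongly convex objectives, the function values converge linearly along the trajectories of an inertial dynamics with Hessian-driven damping and extended speed restart. A maximum argument keeps consecutive restarts apart, and one energy inequality gives exponential decay between them. No upper bound for the restarting time is needed. The proof yields explicit constants, and applies to every nonnegative interpolation parameter, as well as to the function value restart.
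\end{abstract}

\section{Introduction}

Nesterov's accelerated gradient method \cite{Nesterov} for minimizing a smooth convex function $\phi$ is often studied through the differential equation
\begin{equation}\label{eq:din}\tag{DIN-AVD}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\beta\nabla^2\phi(x(t))\dot x(t)+\nabla\phi(x(t))=0.
\end{equation}
The case $\beta=0$ is the model of Su, Boyd and Cand\`es \cite{SBC}. The Hessian-driven damping, which goes back to \cite{AABR}, was added by Attouch, Peypouquet and Redont \cite{APR}, and attenuates the oscillations of the trajectories.

Another remedy for oscillations is to restart the evolution from rest. Restarting when the speed stops growing gives linear convergence for strongly convex $\phi$. This was shown in \cite{SBC} for $(\alpha,\beta)=(3,0)$, and extended in \cite{MP} to $\beta>0$ and to convex functions with quadratic growth. One may instead wait until the function values stop decreasing \cite{OC}. For $(\alpha,\beta)=(3,0)$, however, Bao, Chen, Li and Sun \cite{BCLS} have found a strongly convex example in which this never happens and the convergence is not linear.

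Maul\'en, Guo and Peypouquet \cite{MGP} introduced a family of rules between these two, indexed by a parameter $\lambda$. Their main theorem establishes linear convergence for $\alpha,\beta>0$ and $\lambda\in[0,\frac1{2\alpha}]$. Its proof, the only one we know of, follows the plan of \cite{SBC,MP}. It starts from four estimates, taken from \cite{MP}, that compare the trajectory with its expansion at $t=0$. A lower bound for the restarting time is obtained from the first zero of a polynomial of degree up to four. An upper bound is then derived in three separate cases, and this step imposes the restriction $\lambda\le\frac{1}{2\alpha}$. Finally, each piece of the trajectory is shown to reduce the optimality gap by a fixed factor.

We show instead that a piece of length $t$ reduces the gap by a factor $e^{-\kappa t}$, unless $t$ is very small. Long pieces are then harmless, and it only remains to exclude short ones, which we do by examining a point of maximal speed. The four estimates, the study of the polynomial, the upper bound and the case distinctions all disappear, and so does the restriction on $\lambda$. The only result we borrow is the existence and uniqueness of the trajectories.

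Several ingredients have precedents. Our energy is a variant of the functions $W_\theta$ of \cite[Section 1.2]{APR}, where $\theta$ is a constant. Here $\theta$ depends on time and vanishes at $t=0$, so that the energy starts exactly at the optimality gap and decays from the first instant. That Hessian-driven damping produces exponential decay for large times was shown in \cite{LSY,WP} for high-resolution versions of \eqref{eq:din}, which contain an extra term $\frac rt\nabla\phi(x)$ with $r>0$. The integrating factor $t^\alpha$, and the use of a running supremum to control the resulting integral, come from \cite{SBC,MP}.

Section \ref{sec:solutions} fixes the setting. In Section \ref{sec:schemes} we describe the restarting schemes and state the result, Theorem \ref{T:main}. Its proof is carried out in Sections \ref{sec:lower} and \ref{sec:decrease}. As a by-product, Section \ref{sec:upper} bounds the restarting times from above for every $\lambda$. Section \ref{sec:conclusion} contains closing comments.

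\section{The solutions of \eqref{eq:din}}\label{sec:solutions}

We fix $\alpha,\beta>0$ and a $\mu$-strongly convex function $\phi\in\mathcal C^2(\R^n)$ with $L$-Lipschitz gradient, minimizer $x^*$ and minimum value $\phi^*$. Thus, for every $x\in\R^n$,
\begin{equation}\label{eq:hyp}
\mu I\preceq\nabla^2\phi(x)\preceq LI
\qquad\text{and}\qquad
2\mu\big(\phi(x)-\phi^*\big)\le\norm{\nabla\phi(x)}^2 .
\end{equation}
By \cite[Theorem 2.1]{MP}, each $z\in\R^n$ determines exactly one $x_z\in\mathcal C^1([0,\infty);\R^n)\cap\mathcal C^2((0,\infty);\R^n)$ that solves \eqref{eq:din} on $(0,\infty)$ with $x_z(0)=z$ and $\dot x_z(0)=0$. Once $z$ is fixed, we write
\[
v=\dot x_z,\qquad g=\nabla\phi(x_z),\qquad A=\nabla^2\phi(x_z),
\]
so that, for $t>0$,
\begin{equation}\label{eq:system}
\dot v=-\frac\alpha t v-\beta Av-g,\qquad \dot g=Av.
\end{equation}

\section{Restarting schemes}\label{sec:schemes}

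A \emph{restarting time} is a map $T:\R^n\to(0,\infty]$. Given $z_0\in\R^n$, set $T_0=0$, $T_{k+1}=T_k+T(z_k)$ and $z_{k+1}=x_{z_k}(T(z_k))$. The \emph{restarted trajectory} is
\[
\bm x_{z_0}(t)=x_{z_k}(t-T_k)\qquad\text{for } t\in[T_k,T_{k+1}).
\]
If $T(z_k)=\infty$, the construction ends with that piece.

\subsection{From a single piece to the restarted trajectory}

The pieces are put together by a dwell-time argument, as is customary for switched systems \cite{Liberzon}.

\begin{lemma}\label{L:chain}
Suppose that $\tau,\kappa>0$ are such that, for every $z\in\R^n$,
\begin{itemize}
\item[i)] $T(z)\ge\tau$;
\item[ii)] $\phi(x_z(t))\le\phi(z)$ for $t\in[0,\tau]$; and
\item[iii)] $\phi(x_z(t))-\phi^*\le e^{-\kappa t}\big(\phi(z)-\phi^*\big)$ for $t\ge\tau$.
\end{itemize}
Then each $\bm x_{z_0}$ is defined on $[0,\infty)$, and
$\phi(\bm x_{z_0}(t))-\phi^*\le e^{\kappa\tau}e^{-\kappa t}\big(\phi(z_0)-\phi^*\big)$ for all $t\ge0$.
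\end{lemma}

\begin{proof}
By i), every $t\ge0$ lies in some $[T_k,T_{k+1})$, and iii) applies to each of the $k$ completed pieces. Hence $\phi(z_k)-\phi^*\le e^{-\kappa T_k}(\phi(z_0)-\phi^*)$. By ii) and iii), the current piece multiplies the gap by at most $e^{\kappa\tau}e^{-\kappa(t-T_k)}$.
\end{proof}

\subsection{The extended speed restart}

For $\lambda\ge0$ and $z\ne x^*$, the \emph{$\lambda$-extended speed restarting time} of \cite{MGP} is
\begin{equation}\label{eq:T}
T^\lambda(z)=\inf\Big\{t>0\ :\ \frac12\frac{d}{dt}\norm{\dot x_z(t)}^2+\lambda\frac\alpha t\norm{\dot x_z(t)}^2\le0\Big\},
\end{equation}
with $\inf\emptyset=\infty$. The solution starting from $x^*$ is constant, and we put $T^\lambda(x^*)=\infty$. The rate will be expressed in terms of
\begin{equation}\label{eq:constants}
\tau=\sqrt{\beta^2+\frac1L}-\beta
\qquad\text{and}\qquad
\theta(t)=\frac{t}{a+bt},\quad\text{where}\quad a=\alpha+\frac1\alpha,\quad b=\beta L+\frac2\beta .
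\end{equation}
Note that $\tau$ is the positive solution of $L\tau(\tau+2\beta)=1$. The following statement contains \cite[Theorem 1]{MGP}, which concerns $\lambda\in[0,\frac1{2\alpha}]$.

\begin{theorem}\label{T:main}
Let $\phi\in\mathcal C^2(\R^n)$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\alpha,\beta>0$ and $\lambda\ge0$. For every $z_0\in\R^n$, the trajectory $\bm x_{z_0}$ of \eqref{eq:din} restarted according to $T^\lambda$ is defined on $[0,\infty)$, and
\[
\phi\big(\bm x_{z_0}(t)\big)-\phi^*\le Ce^{-\kappa t}\big(\phi(z_0)-\phi^*\big)\qquad\text{for all }t\ge0,
\]
where $\kappa=\frac12\mu\,\theta(\tau)>0$ and $C=e^{\kappa\tau}$.
\end{theorem}

We verify condition i) of Lemma \ref{L:chain} in Section \ref{sec:lower}, and conditions ii) and iii) in Section \ref{sec:decrease}.

\section{Lower bound for the restarting time}\label{sec:lower}

\begin{proposition}\label{P:lower}
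If $z\ne x^*$, then $\inner{\dot v(t)}{v(t)}>0$ for all $t\in(0,\tau]$. In particular, $T^\lambda(z)\ge\tau$ for every $\lambda\ge0$.
\end{proposition}

\begin{proof}
Set $u=(\alpha+1)v+tg$. From \eqref{eq:system}, we get
\begin{equation}\label{eq:u}
t\dot v=v-u-\beta tAv
\qquad\text{and}\qquad
\frac{d}{dt}\big(t^\alpha u\big)=t^\alpha\big(t-(\alpha+1)\beta\big)Av .
\end{equation}
Fix $t\in(0,\tau]$, and let $s$ maximize $\norm v$ over $[0,t]$. If $v$ vanished on all of $[0,t]$, then \eqref{eq:system} would give $\nabla\phi(z)=0$. Hence $v(s)\ne0$ and $s>0$. Integrating the second identity in \eqref{eq:u} over $[0,s]$ gives
\begin{equation}\label{eq:ubound}
\norm{u(s)}\le\frac{L\norm{v(s)}}{s^\alpha}\int_0^s r^\alpha\big(r+(\alpha+1)\beta\big)\,dr<Ls(s+\beta)\norm{v(s)} .
\end{equation}
The first identity in \eqref{eq:u} now yields
\[
s\inner{\dot v(s)}{v(s)}>\big(1-Ls(s+2\beta)\big)\norm{v(s)}^2\ge0 .
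\]
So $\norm v^2$ has a positive derivative at its maximum point $s$. This forces $s=t$, and the last inequality is the claim.
\end{proof}

\section{Function value decrease and proof of the theorem}\label{sec:decrease}

The next estimate involves no restarting rule. With $\theta$ as in \eqref{eq:constants}, define
\[
w=v+\theta g\qquad\text{and}\qquad W=\phi(x_z)-\phi^*+\frac12\norm w^2 .
\]

\begin{proposition}\label{P:decay}
For every $z\in\R^n$, we have $\dot W\le-\mu\theta W$ on $(0,\infty)$. As a consequence,
\begin{equation}\label{eq:decay}
\phi(x_z(t))-\phi^*\le e^{-\mu t\theta(t)/2}\big(\phi(z)-\phi^*\big)\qquad\text{for all }t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Consider the symmetric matrix $D=\frac\alpha tI+(\beta-\theta)A$. By \eqref{eq:system}, $\dot w=-Dv-g+\dot\theta g$, and so
\begin{equation}\label{eq:Wdot}
\dot W=\inner gv+\inner{\dot w}w=-\theta\norm g^2-\inner{Dv}w+\dot\theta\inner gw .
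\end{equation}
Since $0\le\theta\le\frac1b\le\frac\beta2$, we have $(\frac\alpha t+\mu\theta)I\preceq D\preceq(\frac\alpha t+\beta L)I$. As $w-v=\theta g$, it follows that
\[
2\inner{Dv}w=\inner{Dv}v+\inner{Dw}w-\theta^2\inner{Dg}g
\ge\Big(\frac\alpha t+\mu\theta\Big)\norm w^2-\theta^2\Big(\frac\alpha t+\beta L\Big)\norm g^2 .
\]
Next, $0\le\dot\theta=\frac{a}{(a+bt)^2}\le\frac\theta t$, and Young's inequality gives
\[
2\dot\theta\inner gw\le\frac\alpha t\norm w^2+\frac{\theta^2}{\alpha t}\norm g^2 .
\]
Insert both bounds in \eqref{eq:Wdot}. Using $(\frac at+\beta L)\theta\le(\frac at+b)\theta=1$, and then \eqref{eq:hyp}, we obtain
\[
2\dot W\le-\theta\Big[2-\Big(\frac at+\beta L\Big)\theta\Big]\norm g^2-\mu\theta\norm w^2
\le-\theta\norm g^2-\mu\theta\norm w^2\le-2\mu\theta W .
\]
The function $W$ is continuous on $[0,\infty)$, so $W(t)\le W(0)\exp\big(-\mu\int_0^t\theta(s)\,ds\big)$. This implies \eqref{eq:decay}, because $W\ge\phi(x_z)-\phi^*$, with equality at $t=0$, and $\int_0^t\theta(s)\,ds\ge\int_0^t\frac{s}{a+bt}\,ds=\frac12t\theta(t)$.
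\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Apply Lemma \ref{L:chain} with $\kappa=\frac12\mu\theta(\tau)$. Condition i) is Proposition \ref{P:lower}. Conditions ii) and iii) follow from \eqref{eq:decay}, since $\theta$ is nonnegative and increasing.
\end{proof}

\subsection{Remarks on the constants and on other schemes}

\begin{remark}
The constants do not depend on $\lambda$. Since $\mu\tau^2\le L\tau^2\le1$ and $a\ge2$, we always have $C\le e^{1/4}$. For $\alpha=3$ and $\beta=1/\sqrt L$, the exponent satisfies $\kappa\ge\mu/(23\sqrt L)$. The exponent in \cite{MGP} is inversely proportional to an upper bound for the restarting time. For the same $\alpha$ and $\beta$, and $\lambda=\frac1{2\alpha}$, the bound computed there is exponentially large in $(L/\mu)^2$.
\end{remark}

\begin{remark}
The proof works for any restarting time with $T\ge\tau$. This includes the function value restarting time $\inf\{t>0:\frac d{dt}\phi(x_z(t))\ge0\}$, for $z\ne x^*$. Indeed, \eqref{eq:system} and Proposition \ref{P:lower} give $\inner gv\le-\inner{\dot v}v<0$ on $(0,\tau]$. The failure of linear convergence found in \cite{BCLS} for $\beta=0$ therefore cannot occur for $\beta>0$.
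\end{remark}

\begin{remark}
The inequality $\dot W\le-\mu\theta W$ was derived without using the initial conditions. Every solution of \eqref{eq:din} on $[t_0,\infty)$, with $t_0>0$, thus satisfies $\phi(x(t))-\phi^*\le W(t_0)e^{-\mu\theta(t_0)(t-t_0)}$. Linear convergence without restart is mentioned as unknown in \cite[Section 1]{MGP}.
\end{remark}

\section{Upper bound for the restarting time}\label{sec:upper}

This section is not needed for Theorem \ref{T:main}. It shows that the restarts do take place, at uniformly bounded intervals. For $\beta>0$, this answers the question in \cite[Remark 1]{MGP} about the range $\lambda>\frac1{2\alpha}$.

\begin{proposition}
For every $\lambda\ge0$, we have $\sup\{T^\lambda(z):z\ne x^*\}<\infty$.
\end{proposition}

\begin{proof}
Let $z\neq x^*$. We have $\theta^2\le b^{-2}\le\frac1{8L}$. Together with \eqref{eq:hyp} and the standard inequality $\norm g^2\le2L(\phi(x_z)-\phi^*)$, this gives
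\[
\norm v^2\le2\norm w^2+2\theta^2\norm g^2\le4W
\qquad\text{and}\qquad
W\le\frac{\norm g^2}{2\mu}+\norm v^2+\theta^2\norm g^2\le\norm v^2+\frac{\norm g^2}\mu .
\]
The proof of Proposition \ref{P:lower}, with $t=\tau$, shows that \eqref{eq:ubound} holds at $s=\tau$. Hence $\norm{u(\tau)}<\norm{v(\tau)}$, and so $\tau\norm{g(\tau)}\le(\alpha+2)\norm{v(\tau)}$. Therefore
\[
W(\tau)\le K\norm{v(\tau)}^2,\qquad\text{where}\quad K=1+\frac{(\alpha+2)^2}{\mu\tau^2}.
\]
By \eqref{eq:T}, the function $t^{2\alpha\lambda}\norm{v(t)}^2$ increases on $(0,T^\lambda(z))$. By Proposition \ref{P:decay}, $\dot W\le-2\kappa W$ on $[\tau,\infty)$. For $\tau\le t<T^\lambda(z)$, we conclude that
\[
\Big(\frac\tau t\Big)^{2\alpha\lambda}\norm{v(\tau)}^2\le\norm{v(t)}^2\le4W(t)\le4Ke^{-2\kappa(t-\tau)}\norm{v(\tau)}^2 .
\]
Since $v(\tau)\ne0$, this gives $e^{2\kappa(t-\tau)}\le4K(t/\tau)^{2\alpha\lambda}$, which bounds $t$ independently of $z$.
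\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $\beta>0$ and a strongly convex objective, the solutions of \eqref{eq:din} converge linearly on their own, and any restarting rule that waits a fixed minimum time preserves this property. The extended speed restart is such a rule for every $\lambda\ge0$.

The argument uses both $\beta>0$ and the lower bound on the Hessian, which are hypotheses of \cite[Theorem 1]{MGP}. It does not replace the analysis of the speed restart for $\beta=0$ \cite{SBC} or under quadratic growth alone \cite{MP}. Also, our bound $\tau$ does not depend on $\lambda$, so it does not measure the delay of the restart as the one in \cite{MGP} does. We do not know whether the faster convergence observed numerically in \cite{MGP} for larger $\lambda$ is reflected in the worst-case rate.

\begin{thebibliography}{99}

\bibitem{AABR} F.~Alvarez, H.~Attouch, J.~Bolte, and P.~Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. Application to optimization and mechanics. \emph{J. Math. Pures Appl.}, 81(8):747--779, 2002.

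\bibitem{APR} H.~Attouch, J.~Peypouquet, and P.~Redont. Fast convex optimization via inertial dynamics with Hessian driven damping. \emph{J. Differential Equations}, 261(10):5734--5783, 2016. arXiv:1601.07113.

\bibitem{BCLS} C.~Bao, L.~Chen, J.~Li, and D.~Sun. On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546, 2026.

\bibitem{LSY} B.~Li, B.~Shi, and Y.~Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. \emph{SIAM J. Optim.}, 34(2), 2024.

\bibitem{Liberzon} D.~Liberzon. \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{MGP} J.~J. Maul\'en, H.~Guo, and J.~Peypouquet. Towards faster first order methods: A continuous-time model to interpolate between speed and function value restart. arXiv:2506.11267, 2025.

\bibitem{MP} J.~J. Maul\'en and J.~Peypouquet. A speed restart scheme for a dynamics with Hessian-driven damping. \emph{J. Optim. Theory Appl.}, 199:831--855, 2023. arXiv:2301.12240.

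\bibitem{Nesterov} Y.~Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. \emph{Dokl. Akad. Nauk SSSR}, 269:543--547, 1983.

\bibitem{OC} B.~O'Donoghue and E.~Cand\`es. Adaptive restart for accelerated gradient schemes. \emph{Found. Comput. Math.}, 15:715--732, 2015.

\bibitem{SBC} W.~Su, S.~Boyd, and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. \emph{J. Mach. Learn. Res.}, 17(153):1--43, 2016.

\bibitem{WP} Z.~Wang and J.~Peypouquet. Fast convex optimization via inertial systems with asymptotically vanishing viscosity and Hessian-driven damping. arXiv:2506.21730, 2025.

\end{thebibliography}

\end{document}
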